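# Prescribed Rule Libraries, Universal Approximation, and a Müntz Theorem for Fuzzy Basis Functions

Claude

*Autonomous unpublished manuscript*

Abstract—**Wang and Mendel proved that Gaussian fuzzy basis function expansions approximate every continuous function on a compact set when the IF parts of the rules may be chosen freely. We consider IF parts that must come from a prescribed library, so that only rule heights and consequents are adjustable. Suppose that the widths are bounded away from zero and that the domain has an interior point. We prove that three properties are equivalent: the library is universal with sampled values of the target as consequents and with basis functions independent of the target; the library is universal after every bounded perturbation of its slopes (centers divided by squared widths); and the slopes do not stay within a bounded distance of finitely many graphs of differences of Lipschitz convex functions. For libraries with arbitrary widths, we characterize the first property by the concentration of measures, and we give a sufficient condition in terms of covering numbers whose threshold is sharp. Finally, if the library has a limit set with interior, then, however sparse it is, $M$ of its rules approximate Lipschitz functions of $n$ inputs with error $O(M^{-1/(n+1)})$. For $n\ge2$ there is such a library for which this order is exact.**

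## I. Introduction

A fuzzy system with Gaussian membership functions, product inference, and centroid defuzzification is a linear combination of normalized Gaussians, called fuzzy basis functions (FBF's). Wang and Mendel [14] showed that these combinations are dense in the continuous functions on any compact subset of $R^n$. Their proof uses the Stone–Weierstrass theorem, and so it needs the product of two admissible IF parts to be admissible again. A collection of IF parts supplied in advance, by experts or by a stream of data, is rarely closed under products. This paper asks which collections are nevertheless universal.

Much of the later theory keeps the freedom to place the Gaussians. It includes approximation of derivatives [7], error estimates for fuzzy systems [17], and Gaussian gates on grids [6]. For unnormalized sums with free centers and widths, Hangelbroek and Ron [5] obtained rates of every order, and Darrow [4] recently found the sharp rate for piecewise analytic functions of one variable.

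When the Gaussians are prescribed, one can ask whether their linear span is dense. This is a uniqueness problem for entire functions [10], [16], and the answer is negative for very sparse collections. Normalization changes the answer. The closest earlier results are those of Somorjai [13] and of Bak and Newman [2], who showed that quotients of Müntz polynomials in one variable are dense with no growth restriction on the exponents. Zhou [18] studied Cartesian products of exponent sequences in several variables. We know of no earlier geometric criterion for arbitrary sets of exponents in two or more variables.

Our main result, Theorem 2, is such a criterion. It applies to all libraries whose widths are bounded away from zero. On domains with interior, it is necessary and sufficient for universality with sampled consequents, and also for universality that survives bounded perturbations. Its sufficiency part holds on every compact set and contains the theorem of [14]. The exceptional sets are built from the hypersurfaces that Zajíček [15] used to describe where convex functions fail to be differentiable.

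Section II defines libraries and gives a criterion valid for all widths. Section III contains the geometric results. Section IV estimates the number of rules, and Section V draws conclusions. The proofs are in the Appendix.

## II. Fuzzy Basis Function Expansions over a Library

Throughout, $U\subset R^n$ is nonempty and compact, $C[U]$ is the space of real continuous functions on $U$, and $\|\cdot\|$ is its supremum norm. We write $|\cdot|$ for the Euclidean norm and
$$\omega(g,r)=\sup\{|g(x)-g(y)|:x,y\in U,\ |x-y|\le r\}.$$
For a bounded set $E$, let $N(E,r)$ be the least number of closed balls of radius $r$, centered in $E$, that cover $E$.

*Definition 1:* An *antecedent* with center $c\in R^n$ and widths $\sigma_1,\dots,\sigma_n>0$ is the function
$$w(x)=\prod_{i=1}^n\exp\left[-\frac{(x_i-c_i)^2}{2\sigma_i^2}\right]. \tag{1}$$
It is *radial* if its $n$ widths are equal. A *library* $L$ is any nonempty set of antecedents. The *FBF expansions over $L$* are the functions
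$$f(x)=\sum_{j=1}^Mp_j(x)\theta_j,\qquad p_j(x)=\frac{a_jw_j(x)}{\sum_{k=1}^Ma_kw_k(x)}, \tag{2}$$
with $w_j\in L$, heights $0<a_j\le1$, and consequents $\theta_j\in R$. We denote the set of them by $Y(L)$, and the set of those with at most $M$ rules by $Y_M(L)$.

Only the ratios of the heights matter, so any positive heights may be used. If $L$ contains every antecedent, then $Y(L)$ is the class studied in [14].

*Definition 2:* The library $L$ is *localizing* on $U$ if, for every $\epsilon>0$, there are FBF's $p_1,\dots,p_M$ over $L$ and points $y_1,\dots,y_M\in U$ such that
$$\sum_{j=1}^Mp_j(x)\,|x-y_j|<\epsilon\qquad\text{for all }x\in U. \tag{3}$$

Under (3), the rules with $|x-y_j|>r$ have total weight at most $\epsilon/r$ at $x$. Hence, for all $g\in C[U]$ and $r>0$,
$$\Big\|g-\sum_jp_j\,g(y_j)\Big\|\le\omega(g,r)+2\|g\|\,\epsilon/r. \tag{4}$$
Localization therefore implies that $Y(L)$ is dense in $C[U]$. It also gives more: the consequents are samples of the target, and the FBF's do not depend on the target.

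For a Borel probability measure $\nu$ on $U$ and a positive continuous function $w$, define the *spread*
$$\Delta(w,\nu)=\min_{y\in U}\frac{\int|x-y|\,w(x)\,d\nu(x)}{\int w\,d\nu}. \tag{5}$$

*Theorem 1:* A library $L$ is localizing on $U$ if and only if
$$\inf_{w\in L}\Delta(w,\nu)=0$$
for every Borel probability measure $\nu$ on $U$.

Thus it is enough to examine one antecedent at a time. The proof clears the denominator and applies convex duality, as is customary in generalized rational approximation [3].

## III. Geometric Conditions for Universal Approximation

### Widths Bounded Away from Zero

The *slope* of the antecedent (1) is the vector
$$\lambda(w)=(c_1/\sigma_1^2,\dots,c_n/\sigma_n^2).$$
Let $\Lambda(L)$ be the set of slopes of the members of $L$. A *bounded perturbation* of $L$ replaces each $w\in L$ by an antecedent $w'$ with the same widths, in such a way that $\sup_{w\in L}|\lambda(w')-\lambda(w)|<\infty$. If the widths lie between two positive constants, this means that the centers move by bounded amounts.

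*Definition 3:* A *difference-of-convex (DC) hypersurface* is a set
$$\{z+(h_1(z)-h_2(z))e:\ z\in e^\perp\}, \tag{6}$$
where $e$ is a unit vector and $h_1,h_2$ are convex and globally Lipschitz on $e^\perp$. For $n=1$ it is a point. A subset of $R^n$ is *thin* if it lies within a bounded distance of a finite union of DC hypersurfaces.

*Theorem 2:* Let all widths in $L$ be at least some $\sigma_0>0$, and let the compact set $U$ have nonempty interior. The following are equivalent:

a) $\Lambda(L)$ is not thin;

b) $L$ is localizing on $U$;

c) $Y(L')$ is dense in $C[U]$ for every bounded perturbation $L'$ of $L$.

The implications a) $\Rightarrow$ b) $\Rightarrow$ c) hold for every compact $U$.

We record four remarks.

1) Points within a fixed distance of a DC hypersurface include only $O(T^{n-1})$ integer points of norm at most $T$. Hence unit widths and integer centers give a localizing library on every compact set. This already implies the theorem of [14].

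2) Condition a) does not involve $U$. Also, a finite union of thin sets is thin. If a library satisfying a) is divided into finitely many parts, one of the parts is therefore localizing by itself.

3) For $n=1$, condition a) says that the slopes are unbounded, which is the situation of Somorjai's theorem [13]. For $n=2$, unboundedness is not enough. The parabola $\{(t,t^2)\}$ is thin, since outside a bounded set it consists of one concave and one convex Lipschitz graph over the second axis.

4) The perturbations in c) cannot be omitted. Take unit widths and centers filling a ball. The slopes form a thin set, but the linear span of $L$ is dense, because the convolution of a measure on $U$ with a Gaussian is real analytic. Then $Y(L)$ is dense as well: approximate $gw_0$ by $\sum_jb_jw_j$, and divide by $w_0+t\sum_jw_j$ with $t>0$ small. We do not classify the thin libraries that are universal in this unstable way.

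### Arbitrary Widths

When the widths may shrink, we describe a library through its limits.

*Definition 4:* A polynomial $q$ is a *limit profile* of $L$ if there are $w_k\in L$, constants $b_k$, and numbers $s_k\to\infty$ such that
$$(\log w_k-b_k)/s_k\to q$$
uniformly on compact sets. A set $C\subset R^n$ is a *limit set* of $L$ if there is a polynomial $q_0$ such that $q_0(x)+u\cdot x$ is a limit profile for every $u\in C$.

Limit profiles are preserved by adding constants and by multiplying by positive numbers. There are two basic examples.

- For a sequence of radial antecedents whose widths tend to zero, the limit points of the centers form a limit set, with $q_0(x)=-|x|^2/2$.
- If the widths are bounded away from zero, take all vectors $tv$, where $t\ge0$ and $v$ is a limit of $\lambda_k/|\lambda_k|$ with $\lambda_k\in\Lambda(L)$ and $|\lambda_k|\to\infty$. These form a limit set, with $q_0=0$.

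*Theorem 3:* a) Suppose that $L$ has a bounded limit set $C$ with
$$\sup_{0<r<1}r^{n-1}N(C,r)=\infty. \tag{7}$$
Then $L$ is localizing on every compact $U\subset R^n$.

b) Let $A,B$ be disjoint nonempty compact subsets of $U$. Let $(c_k)$ be a bounded sequence whose limit points are all equidistant from $A$ and $B$, and let $0<\sigma_k\to0$. Then there are centers $c_k'$, with $c_k'-c_k\to0$, such that the radial antecedents with centers $c_k'$ and widths $\sigma_k$ form a library $L'$ for which $Y(L')$ is not dense in $C[U]$.

In part a), the centers may be confined to a small ball far from $U$, and the widths may decrease arbitrarily fast. Part a) also shows that, in the plane, slopes with infinitely many limiting directions suffice when the widths are bounded away from zero. Unit widths with the centers $k!\,(\cos k,\sin k)$ are an example.

Part b) shows that no finite threshold can replace $\infty$ in (7). Inside a fixed ball contained in $U$, take $m$ concentric spheres that divide the radius equally, and assign them alternately to $A$ and $B$. The equidistant set $C$ consists of the $m-1$ intermediate spheres, and $\liminf_{r\to0}r^{n-1}N(C,r)$ tends to infinity with $m$.

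## IV. The Number of Rules

When a limit set has interior, the number of rules can be bounded without reference to how sparse the library is.

*Theorem 4:* a) Let $L$ have a limit set with nonempty interior, and let $U$ be compact. There is a constant $K$ with the following property. For all $0<r\le1$ and $\eta>0$, there are $M\le K\,N(U,r)/r$ FBF's over $L$ and points $y_j\in U$ such that
$$\Big\|g-\sum_{j=1}^Mp_j\,g(y_j)\Big\|\le\omega(g,2r)+\eta\|g\|\qquad\text{for all }g\in C[U]. \tag{8}$$
Consequently, for a constant $K'$ independent of $g$ and $M$,
$$\inf_{f\in Y_M(L)}\|g-f\|\le\omega\big(g,K'M^{-1/(n+1)}\big). \tag{9}$$

b) Let $n\ge2$ and $U=[0,1]^n$. There are a library $L$, with all widths equal to $1$ and with limit set $R^n$, and a constant $\kappa>0$ such that the following holds. For every $M\ge1$ and $0<\alpha\le1$, some $g$ with $\omega(g,t)\le t^\alpha$ for all $t>0$ satisfies
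$$\inf_{f\in Y_M(L)}\|g-f\|\ge\kappa M^{-\alpha/(n+1)}. \tag{10}$$
Moreover, the linear span of this $L$ is not dense in $C[U]$.

The lower bound (10) allows any $M$ members of the library, with arbitrary heights and consequents. Freely chosen antecedents on a grid give the order $M^{-\alpha/n}$. Among libraries that have a limit set with interior, the worst case for $n\ge2$ thus costs exactly one extra dimension in the exponent. The library in b) also shows that normalization is essential: its FBF expansions are universal, while the radial basis function networks made from the same Gaussians are not.

## V. Conclusions

We have extended the universal approximation theorem for Gaussian FBF expansions to prescribed libraries. For widths bounded away from zero and domains with interior, thinness of the slopes is the only obstruction to universality with sampled consequents, and to universality under bounded perturbations. For arbitrary widths, universality with sampled consequents is equivalent to a concentration property of single antecedents, and it follows from the covering condition (7). For libraries having a limit set with interior, the guaranteed order on Lipschitz functions is $M^{-1/(n+1)}$, and for $n\ge2$ this guarantee cannot be improved. We have not obtained a geometric condition that is both necessary and sufficient when the widths shrink.

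## APPENDIX

We use the following consequence of the Hahn–Banach and Riesz theorems [12]. It is obtained by separating $\mathcal K$ from the open cone of strictly negative functions.

*Separation Theorem:* If a nonempty convex set $\mathcal K\subset C[U]$ contains no strictly negative function, then there is a Borel probability measure $\nu$ on $U$ with $\int F\,d\nu\ge0$ for all $F\in\mathcal K$.

We also use standard facts about a finite convex function $\Phi$ on $R^n$ [11]. Its subdifferential $\partial\Phi(\lambda)$ is nonempty and convex, and subgradients add under sums. Its conjugate $\Phi^*(x)=\sup_\lambda[\lambda\cdot x-\Phi(\lambda)]$ is convex and lower semicontinuous. Finally, $\Phi^*(x)+\Phi(\lambda)\ge\lambda\cdot x$, with equality exactly when $x\in\partial\Phi(\lambda)$.

Two elementary lemmas will be needed.

*Lemma 1:* There is a Lipschitz function $\varphi:R^n\to[-1,1]$ that takes both values $1$ and $-1$ on every segment of length $1$.

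*Proof:* Let $h(x)=\sum_{i=1}^n3^i\cos x_i$. Fix $x$ and a unit vector $v$, and let $i$ be the largest index with $v_i\ne0$. In the function $t\mapsto h(x+tv)$, the frequency $|v_i|$ has amplitude at least $3^i-\sum_{l<i}3^l>0$. This analytic function is therefore nonconstant on $[0,1]$. Its oscillation on $[0,1]$ is continuous in $(x,v)$ and periodic in $x$, so it has a positive minimum $\gamma$. Take $\varphi=\cos(2\pi h/\gamma)$. Q.E.D.

We write $\ell$ for a Lipschitz constant of $\varphi$; necessarily $\ell\ge2$. In the next lemma, the perimeter of a segment is twice its length, and that of the empty set is zero.

*Lemma 2:* Let $Q$ be a compact convex subset of the plane. Let $E=Q\cap H$, where $H$ is a closed half-plane, the whole plane, or empty, and suppose that $\operatorname{diam}E\le r$. If $Q'\subset Q$ is compact, convex, and disjoint from $E$, then
$$(\operatorname{area}E)^2\le r^3(\operatorname{per}Q-\operatorname{per}Q'). \tag{A1}$$

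*Proof:* Perimeter is monotone on convex sets, so we may assume that $E$ has positive area. If $Q'$ is empty, (A1) follows from $\operatorname{area}E\le(\operatorname{diam}E)^2$ and $\operatorname{diam}E\le\operatorname{per}Q$.

Otherwise the boundary line of $H$ cuts $Q$ in a chord of length $b\le r$. Let $t\le r$ be the greatest distance from a point of $E$ to this line. Then $\operatorname{area}E\le rt$. By reflection, the boundary arc of $Q$ in $H$ has length at least $\sqrt{b^2+4t^2}$. Replacing that arc by the chord leaves a convex set containing $Q'$. Therefore
$$\operatorname{per}Q-\operatorname{per}Q'\ge\sqrt{b^2+4t^2}-b=\frac{4t^2}{\sqrt{b^2+4t^2}+b}\ge\frac{t^2}{r}.$$
This gives (A1). Q.E.D.

### Proof of Theorem 1

Condition (3) is equivalent to
$$\sum_ja_jw_j(x)\big(|x-y_j|-\epsilon\big)<0\qquad\text{for all }x\in U. \tag{A2}$$
If (A2) holds, integrate it against $\nu$. Some term has a negative integral, and for that term $\Delta(w_j,\nu)<\epsilon$.

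Conversely, suppose that for some $\epsilon>0$ no system satisfies (A2). Apply the separation theorem to the convex hull of the functions $w(x)(|x-y|-\epsilon)$, with $w\in L$ and $y\in U$. The resulting $\nu$ satisfies $\Delta(w,\nu)\ge\epsilon$ for every $w\in L$. Q.E.D.

### Proof of Theorem 2

An antecedent with slope $\lambda$ is a positive multiple of $e^{\lambda\cdot x}m(x)$, where $m(x)=\exp(-\sum_ix_i^2/2\sigma_i^2)$. Since the widths are at least $\sigma_0$, there is one constant $K_0$ such that
$$1/K_0\le m(x)\le1\qquad(x\in U) \tag{A3}$$
for all the widths occurring in $L$. By (5), multiplying $w$ by a function whose maximum and minimum on $U$ have ratio at most $K$ changes the spread by a factor between $1/K$ and $K$.

*First, b) implies c).* A bounded perturbation changes all spreads by uniformly bounded factors. By Theorem 1, $L'$ is localizing, and (4) gives density.

*Next, a) implies b).* Suppose that $L$ is not localizing. By Theorem 1 and (A3), there are $\nu$ and $\delta>0$ such that the probability measures
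$$d\nu_\lambda=e^{\lambda\cdot x}d\nu\Big/\int e^{\lambda\cdot x}d\nu$$
satisfy
$$\int|x-y|\,d\nu_\lambda(x)\ge\delta\qquad(\lambda\in\Lambda(L),\ y\in U). \tag{A4}$$
Let $d=\operatorname{diam}U$; then $d\ge\delta$. Partition $U$ into Borel sets $U_1,\dots,U_J$ of diameter at most $\delta/8$.

Call a pair $(a,b)$ *separated* if $\nu(U_a)$ and $\nu(U_b)$ are positive and, for some unit vector $e$, the numbers
$$\beta_1=\sup_{x\in U_b}e\cdot x,\qquad\beta_2=\inf_{x\in U_a}e\cdot x$$
satisfy $\beta_2-\beta_1\ge\delta/4$. Fix one such $e$ for each separated pair.

We associate a DC hypersurface with each separated pair. The function
$$\Phi_a(\lambda)=\log\int_{U_a}e^{\lambda\cdot x}d\nu$$
is smooth, convex, and Lipschitz, and so is $\Phi_b$. Their derivatives in the direction $e$ satisfy $\partial_e\Phi_a\ge\beta_2$ and $\partial_e\Phi_b\le\beta_1$. Hence, for each $z\in e^\perp$, there is exactly one number $t(z)$ with $\Phi_a=\Phi_b$ at $z+t(z)e$. Let $\Gamma_{ab}$ be the set of these points. Moving along $e$ shows that
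$$\operatorname{dist}(\lambda,\Gamma_{ab})\le(4/\delta)\,|\Phi_a(\lambda)-\Phi_b(\lambda)|. \tag{A5}$$

To see that $\Gamma_{ab}$ has the form (6), we use the partial minimization argument associated with [15]. Put $\Phi=\max(\Phi_a,\Phi_b)$ and
$$h_i(z)=\inf_{t\in R}\big[\Phi(z+te)-\beta_it\big],\qquad i=1,2.$$
The derivative of $t\mapsto\Phi(z+te)$ is at most $\beta_1$ for $t<t(z)$ and at least $\beta_2$ for $t>t(z)$. Both infima are therefore attained at $t(z)$, and
$$t(z)=\frac{h_1(z)-h_2(z)}{\beta_2-\beta_1}.$$
Each $h_i$ is convex, as a partial infimum of a convex function. It is Lipschitz, as a finite-valued infimum of uniformly Lipschitz functions. Thus $\Gamma_{ab}$ is a DC hypersurface.

Now fix $\lambda\in\Lambda(L)$. Choose $a$ with $\nu_\lambda(U_a)\ge1/J$, and choose $y\in U_a$. By (A4),
$$\nu_\lambda\{x:|x-y|>\delta/2\}\ge\delta/(2d).$$
Hence some $U_b$ has $\nu_\lambda(U_b)\ge\delta/(2dJ)$ and contains a point $y'$ with $|y-y'|>\delta/2$. The unit vector in the direction $y-y'$ shows that $(a,b)$ is separated. Moreover,
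$$|\Phi_a(\lambda)-\Phi_b(\lambda)|=\left|\log\frac{\nu_\lambda(U_a)}{\nu_\lambda(U_b)}\right|\le\log\frac{2dJ}{\delta}.$$
By (A5), $\Lambda(L)$ lies within a bounded distance of the finitely many $\Gamma_{ab}$. It is therefore thin.

*Finally, c) implies a).* Suppose that $\Lambda(L)$ lies within distance $R_0$ of a finite union $\Gamma$ of DC hypersurfaces, with data $(e_k,h_{k1},h_{k2})$. We construct a bounded perturbation that is not universal.

For $z\in e_k^\perp$ and $t\in R$, set
$$\Psi_k(z+te_k)=\max\{h_{k1}(z),\ t+h_{k2}(z)\}.$$
This function is convex and Lipschitz. On the $k$th hypersurface the two entries of the maximum agree. There $\Psi_k$ has subgradients with $e_k$-components $0$ and $1$. Consequently, for $\Psi=\sum_k\Psi_k$, the set $\partial\Psi(\lambda)$ contains a segment of length $1$ whenever $\lambda\in\Gamma$.

Let $U$ contain the closed ball with center $x_0$ and radius $2\rho>0$. Choose $\tau>0$ so that $\tau\Psi$ is $\rho$-Lipschitz, and now put
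$$\Phi(\lambda)=x_0\cdot\lambda+\tau\Psi(\lambda)+\rho|\lambda|.$$
Then $\Phi^*=+\infty$ outside that ball, and $\Phi^*\ge-\Phi(0)$ everywhere. Also, $\Phi^*$ is finite on $\partial\Phi(0)$, which contains a ball of radius $\rho$. Thus $e^{-\Phi^*}$ is bounded, vanishes outside $U$, and has positive integral.

Let $g(x)=\varphi(x/\tau)$, with $\varphi$ from Lemma 1. Define $\chi=1$ where $g\ge1/2$, $\chi=-1$ where $g\le-1/2$, and $\chi=0$ elsewhere. Put $\eta=\tau/(2\ell)$, and choose $T>0$ so large that
$$2^n\exp(-3T\eta^2/8)<1/(K_0+1). \tag{A6}$$
Define a signed measure on $U$ by
$$d\mu=\chi(x)\exp\big[-\Phi^*(x)-T|x|^2/2\big]\,dx.$$

Fix $w\in L$, and choose $\lambda_0\in\Gamma$ with $|\lambda(w)-\lambda_0|\le R_0$. The set $\partial\Phi(\lambda_0)\subset U$ contains a segment $I$ of length $\tau$. The convex function
$$V(x)=\Phi^*(x)-\lambda_0\cdot x+\Phi(\lambda_0)$$
is nonnegative and vanishes on $I$. For $y\in I$, let $w_y$ be the antecedent with the widths of $w$ and with slope $\lambda_0+Ty$. Completing the square shows that $\int w_y\,d\mu$ is a positive multiple of
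$$\int\chi(x)\,m(x)\,e^{-W(x)}dx,\qquad W(x)=V(x)+T|x-y|^2/2. \tag{A7}$$

Since $V\ge0$ is convex and $V(y)=0$,
$$W\Big(\frac{x+y}{2}\Big)\le W(x)-\frac{3T}{8}|x-y|^2.$$
A change of variables gives
$$\int_{|x-y|>\eta}e^{-W(x)}dx\le2^ne^{-3T\eta^2/8}\int e^{-W(x)}dx. \tag{A8}$$
If $g(y)=\pm1$, then $\chi=g(y)$ within distance $\eta$ of $y$. By (A3), (A6), and (A8), the integral (A7) is then nonzero and has the sign of $g(y)$. In particular, $\mu\ne0$.

By Lemma 1, both values $\pm1$ of $g$ occur on $I$. By continuity, $\int w_y\,d\mu=0$ for some $y\in I$. Let $w'$ be this antecedent. Since
$$|\lambda(w')-\lambda(w)|\le R_0+T\max_{x\in U}|x|,$$
the antecedents $w'$ form a bounded perturbation $L'$ of $L$.

The numerator $G$ of any $f\in Y(L')$ satisfies $\int G\,d\mu=0$. If $\|f-g\|<1/2$, then $G$ has the sign of $\chi$ wherever $\chi\ne0$, and so $\int G\,d\mu>0$. This is impossible, so $g$ has distance at least $1/2$ from $Y(L')$. Q.E.D.

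### Proof of Theorem 3

*Part a).* Fix a probability measure $\nu$ on $U$ with support $S$, and fix $\delta>0$. For $u\in C$, let $F(u)$ be the set of maximizers of $q_0(x)+u\cdot x$ over $S$.

We first show that some $F(u)$ has diameter less than $\delta$. The estimate behind this belongs to the theory of singular sets of convex functions [1], and our proof uses Minty's change of variables [8]. Adding the two inequalities that express maximality gives
$$(u-u')\cdot(x-x')\ge0$$
for $x\in F(u)$ and $x'\in F(u')$. The same inequality holds for $x,x'$ in the respective convex hulls. For these points,
$$|(u+x)-(u'+x')|\ge|u-u'|. \tag{A9}$$

Suppose that every $F(u)$ has diameter at least $\delta$. For $0<r<1$, take a maximal family $u_1,\dots,u_J\in C$ with mutual distances greater than $r$. Then $N(C,r)\le J$. Choose a segment $I_j$ of length $\delta$ in the convex hull of $F(u_j)$. By (A9), the $r/2$-neighborhoods of the segments $u_j+I_j$ are disjoint. They lie in a fixed bounded set, and each has volume at least a dimensional constant times $\delta r^{n-1}$. Hence $J=O(r^{1-n})$, contradicting (7).

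Take $u$ with $\operatorname{diam}F(u)<\delta$, and take $y\in F(u)$. Put $q(x)=q_0(x)+u\cdot x$. By compactness, there is $\gamma>0$ such that $q(x)\le q(y)-3\gamma$ for all $x\in S$ with $|x-y|\ge\delta$. The set $O=\{x\in S:q(x)>q(y)-\gamma\}$ has positive measure.

Let $w_k$, $b_k$, $s_k$ be as in Definition 4 for the profile $q$. For large $k$ the error in that definition is at most $\gamma/2$ on $U$, and then
$$\frac{\int_{|x-y|\ge\delta}w_k\,d\nu}{\int w_k\,d\nu}\le\frac{e^{-\gamma s_k}}{\nu(O)}\longrightarrow0.$$
Thus $\inf_{w\in L}\Delta(w,\nu)\le\delta$. Since $\delta$ and $\nu$ were arbitrary, Theorem 1 applies.

*Part b).* Choose probability measures $\nu_A,\nu_B$ with supports exactly $A,B$. Put $\mu=\nu_A-\nu_B$ and
$$H_k(c)=\int\exp\big[-|x-c|^2/2\sigma_k^2\big]\,d\mu(x).$$
This continuous function has integral zero over $R^n$, so it has a zero. Let $c_k'$ be a zero nearest to $c_k$.

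Suppose that $c_k'-c_k$ does not tend to zero. Along a subsequence, $|c_k'-c_k|\ge2\eta>0$ and $c_k\to c$, where $c$ has the same distance $d$ from $A$ and from $B$. We have $d>0$, because $A$ and $B$ are disjoint.

Let $a\in A$ be nearest to $c$. Put $c^+=c+t(a-c)$, with $0<t<1$ and $td<\eta$. The closed ball of radius $(1-t)d$ about $c^+$ lies in the open ball of radius $d$ about $c$, except for the point $a\notin B$. Hence $c^+$ is strictly closer to $A$ than to $B$. Since $\nu_A$ has support $A$ and $\sigma_k\to0$, it follows that $H_k(c^+)>0$ for large $k$.

In the same way, there is $c^-$ within distance $\eta$ of $c$ with $H_k(c^-)<0$ for large $k$. Then $H_k$ has a zero on the segment from $c^+$ to $c^-$. For large $k$ in the subsequence, this zero is at distance less than $2\eta$ from $c_k$, a contradiction.

The numerator of every member of $Y(L')$ has integral zero against $\mu$. It cannot be positive on $A$ and negative on $B$. A continuous function equal to $1$ on $A$ and $-1$ on $B$ therefore has distance at least $1$ from $Y(L')$. Q.E.D.

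### Proof of Theorem 4

*Part a).* We remove small slices from $U$ in succession, as in dentability arguments [9]. Each slice is assigned to a rule much steeper than all the rules that follow it. A similar succession of dominant terms underlies the one-variable construction of [13].

After adding a linear term to $q_0$, we may assume that the limit set contains a ball about the origin. Choose $\gamma>0$ so that this ball contains $2\gamma y$ for every $y\in U$. Put $P(x)=q_0(x)/\gamma+|x|^2$. Then
$$P(x)-|x-y|^2=\big(q_0(x)+2\gamma y\cdot x\big)/\gamma-|y|^2$$
is a limit profile for every $y\in U$. Let $K_1$ be a Lipschitz constant of $P$ on $U$.

Cover $U$ by $N(U,r)$ closed balls of radius $r$ centered in $U$. For each integer $m$, let
$$U_m=\{x\in U:\ mr^2\le P(x)<(m+1)r^2\}.$$
Introduce one rule for each pair $(m,y)$ such that the covering ball with center $y$ meets $U_m$. Each $y$ occurs in at most $2K_1/r+2$ pairs. The number $M$ of rules is therefore at most $(2K_1+2)N(U,r)/r$.

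List the pairs as $(m_j,y_j)$, with $m_1\ge\dots\ge m_M$, and set
$$Q_j(x)=P(x)-|x-y_j|^2-(m_j-2)r^2.$$
Each $Q_j$ is a limit profile. We can therefore choose $w_j\in L$ and $a_j>0$ with
$$a_jw_j=\exp[s_j(Q_j+e_j)],\qquad\|e_j\|\le r^2/2,$$
and with $s_j$ as large as we wish. Make these choices in the order $j=M,M-1,\dots,1$, so that
$$\exp(s_jr^2/2)\ge\frac{2M}{\eta}\max\big\{1,\ \|a_kw_k\|\ (k>j)\big\}. \tag{A10}$$

Let $x\in U_m$. Some rule $i$ has $m_i=m$ and $|x-y_i|\le r$. For this rule $Q_i(x)\ge r^2$, so $a_iw_i(x)\ge\exp(s_ir^2/2)$. Now consider a rule $j$ with $|x-y_j|>2r$.

- If $m_j\ge m$, then $Q_j(x)\le-r^2$, so $a_jw_j(x)\le1$.
- If $m_j<m$, then $j>i$.

In both cases, (A10) for the index $i$ gives $p_j(x)\le\eta/(2M)$. These rules have total weight at most $\eta/2$, and (8) follows.

To obtain (9) for large $M$, use $N(U,r)=O(r^{-n})$, take $r$ to be a suitable constant times $M^{-1/(n+1)}$, and let $\eta\to0$. The remaining values of $M$ are covered by a single rule with a sampled consequent, after increasing $K'$.

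*Part b).* Let $(v_k)_{k\ge1}$ be dense in the unit sphere. Put $s_0=0$, and let $s_k$ increase so rapidly that the numbers
$$\tau_k=(\sqrt n\,s_{k-1}+k)/s_k$$
satisfy
$$\sum_{k\ge1}\tau_k\le\tfrac14\,n^{-(n-1)/2}. \tag{A11}$$
Let $L$ consist of the antecedents with unit widths and centers $s_kv_k$. Then $R^n$ is a limit set of $L$.

Given $M$ and $\alpha$, put
$$r=(17M)^{-1/(n+1)},\qquad g(x)=r^\alpha\varphi(x/r)/\ell.$$
Since $\min(2,\ell t/r)\le\ell(t/r)^\alpha$, we have $\omega(g,t)\le t^\alpha$.

Suppose that $f\in Y_M(L)$ satisfies $\|f-g\|<r^\alpha/\ell$. After equal antecedents are combined, the numerator of $f$ is $e^{-|x|^2/2}G(x)$, where
$$G(x)=\sum_{k\in J}b_ke^{s_kv_k\cdot x},\qquad b_k\ne0,\quad 1\le\#J\le M.$$
By Lemma 1, $G$ takes both signs on every segment of length $r$ in $U$.

We next find convex sets on which a single term of $G$ dominates. Let $k_0=\min J$ and $G_k(x)=|b_k|e^{s_kv_k\cdot x}$. For $k\in J$ with $k>k_0$, put
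$$S_k=\sum_{i\in J,\ i<k}G_i,\qquad u_k(x)=\frac{\log G_k(x)-\log S_k(0)}{s_k}.$$
The function $u_k$ is affine with gradient $v_k$. On $U$ we have $|\log S_k(x)-\log S_k(0)|\le\sqrt n\,s_{k-1}$. Hence
$$u_k\ge\tau_k\ \Rightarrow\ S_k\le e^{-k}G_k,\qquad u_k\le-\tau_k\ \Rightarrow\ G_k\le e^{-k}S_k. \tag{A12}$$

For $k\in J$, define the compact convex sets
$$D_k=\{x\in U:\ u_i(x)\le-\tau_i\text{ for all }i\in J\text{ with }i>k\}.$$
Put $E_{k_0}=D_{k_0}$, and $E_k=D_k\cap\{u_k\ge\tau_k\}$ for $k>k_0$. Repeated use of (A12) shows that, on $E_k$,
$$\sum_{i\in J}G_i\le G_k\prod_{i\ge1}(1+e^{-i})<2G_k,$$
because $\sum_{i\ge1}e^{-i}<\log2$. Thus $G$ has constant sign on the convex set $E_k$, and so $\operatorname{diam}E_k\le r$.

Every point of $U$ outside the slabs $\{|u_k|<\tau_k\}$ belongs to some $E_k$. Indeed, take the largest $k$ with $u_k\ge\tau_k$ at that point, or $k_0$ if there is none. The $k$th slab meets $U$ in volume at most $2\tau_kn^{(n-1)/2}$. By (A11),
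$$\sum_{k\in J}\operatorname{vol}E_k\ge\tfrac12. \tag{A13}$$

Fix the last $n-2$ coordinates to be $z\in[0,1]^{n-2}$, and let $A_k(z)$ be the area of the resulting section of $E_k$. When $n=2$, there is just one section. Apply Lemma 2 with $Q$ the section of $D_k$ and $Q'$ the section of $D_{k^-}$, where $k^-$ is the predecessor of $k$ in $J$. For $k=k_0$, take $Q'$ empty. The perimeters telescope, and the unit square has perimeter $4$. Therefore
$$\sum_{k\in J}A_k(z)^2\le4r^3.$$

For each $k$, the set of $z$ with $A_k(z)>0$ has measure at most $r^{n-2}$. The Cauchy–Schwarz inequality now gives
$$\sum_{k\in J}\operatorname{vol}E_k\le(Mr^{n-2})^{1/2}(4r^3)^{1/2}=\frac{2}{\sqrt{17}}<\frac12.$$
This contradicts (A13). Hence (10) holds with $\kappa=1/(17\ell)$.

It remains to show that the span of $L$ is not dense. Let $x_0$ be the center of $U$, and let $\delta_x$ denote the unit mass at $x$. Form the infinite convolution
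$$\mu=\delta_{x_0}*\mu_1*\mu_2*\cdots,\qquad\mu_k=\delta_0-e^{-k}\delta_{kv_k/s_k}.$$
It converges in total variation, since $\sum_ke^{-k}<\infty$. It is supported in $U$, since $\sum_kk/s_k\le1/4$ by (A11). It is nonzero, since its total mass is $\prod_k(1-e^{-k})>0$.

For every $k$ we have $\int e^{s_kv_k\cdot x}d\mu_k=0$, and hence $\int e^{s_kv_k\cdot x}d\mu=0$. The nonzero measure $e^{|x|^2/2}d\mu$ therefore annihilates every member of $L$. Q.E.D.
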